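# Top-α Scheduling Drains the Shared Backbone into the Personal Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent design for personalized federated learning (FL) updates a shared backbone with the top-α devices, ranked by gradient norm, while every device updates its own head in every round. The cost of such scheduling is usually modeled as a fixed bias that displaces the limit. We ask whether there is a limit at all. For linear backbones of any width and heterogeneous data on the sphere, we prove that the classifiers can converge to nonzero limits only if the heads diverge or the schedule stops reacting to the samples. For stepsizes decaying no faster than $t^{-1/2}$, only the second possibility remains. In a Gaussian model we determine the resulting damage. Started at the global optimum with small stepsizes $\eta$ and $\gamma$, the algorithm has excess classification error of order $\eta\gamma T$ after $T$ rounds, until this reaches a constant. The standard tuning $\eta,\gamma\propto T^{-1/2}$ is therefore inconsistent. The error vanishes if the heads are frozen, if the scheduling is random, or if the server renormalizes the backbone.

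## I. Introduction

An aerial FL server has little energy to spend on model uploads. Guo, Liu and Lorenzo [1] address this by combining two ideas. The model is split into a shared backbone and permanently local heads. In each round, only the devices with the largest backbone gradients upload them. Head updates need no communication, so all devices perform them.

This combination trains the two halves of one network on different data. A head sees every sample of its device, whereas the backbone mostly sees badly predicted samples. Either half can rescale the logit, and they disagree on the right scale. The backbone finds the model overconfident and shrinks. The heads then find it underconfident and grow.

The question of this paper is whether that exchange ever stops. The main contributions are as follows.

- **An obstruction to convergence.** For any width and initialization, and without a realizability assumption, nonzero limiting classifiers require divergent heads or a schedule that becomes blind to the samples. A related obstruction holds for overparameterized deep backbones.
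- **A two-sided error law.** In a heterogeneous Gaussian model, the heads grow like $\sqrt{\gamma T}$ and the backbone shrinks to zero. The excess error is of order $\eta\gamma T$ until it reaches a constant independent of the stepsizes. In high dimension this holds for every mini-batch size.
- **The cause and a repair.** Neither top-α scheduling nor head training causes this error alone. One normalization at the server removes it without changing the ranking rule or the number of uploads.

Section II discusses earlier work and Section III gives the model. Section IV describes the results and the repair, and Section V concludes. Formal statements and proofs are in the Appendix.

## II. Related Works

### A. Personalized Federated Learning

The backbone–head split is due to Arivazhagan et al. [2]. Pillutla et al. [3] prove $O(T^{-1/2})$ stationarity rates for it under uniform device sampling. Collins et al. [4] recover a shared linear representation with randomly sampled devices, and they orthonormalize the backbone in every round. Our repair is that step, used for a different purpose.

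The analysis in [1] gives an optimization term, an $O(\eta)$ variance term and a constant bias term. It assumes global smoothness. It also treats the averaged noise of the selected devices as centered, although the selection depends on that noise. A product of a backbone and a head is not globally smooth, so our results are not a counterexample to the stated bound. They show that smoothness cannot be recovered by restricting attention to a bounded region.

### B. Biased Device and Sample Selection

Amiri et al. [5] study scheduling by update norms. Cho et al. [6] prove that biased client selection converges up to a non-vanishing bias. Kawaguchi and Lu [7] show that training on the largest losses minimizes a modified objective. Bonbhel [8] shows that uncompensated selection can keep training away from the original minimizer. Selection bias can be removed by importance weights [9] or by a conditional likelihood [10].

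These works describe or correct a displaced solution. We know of no earlier result in which local heads turn the displacement into divergence. In our Gaussian model, displacement alone is harmless for classification because it changes only the scale of the classifier, as in Li and Duan [11].

### C. Conservation Laws and Effective Stepsizes

Gradient flow conserves the difference between the squared norms of adjacent homogeneous layers [12], [13]. Unbiased gradient noise makes this difference drift at second order in the stepsize [14]. Top-α scheduling makes it drift at first order. That changing norms act as a changing learning rate is known from weight decay in normalized networks [15]. Our proofs also use exponential drift bounds in the style of Hajek [16] and the ODE method [17].

## III. Top-α Personalized Federated Learning

### A. System Model

There are $K$ devices, of which $m=\lceil\alpha K\rceil<K$ upload in each round. The UAV hierarchy of [1] computes an exact average, so we treat it as one server.

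In round $t$, device $k$ draws $n$ fresh independent samples $(x_{ki},y_{ki})$ with $y_{ki}=\pm1$. The loss is logistic. With $\sigma(s)=1/(1+e^{-s})$, the margins and residuals are
$$M_{ki}=y_{ki}\,\phi_k\cdot h_\theta(x_{ki}),\qquad e_{ki}=\sigma(-M_{ki}).$$
The negative backbone gradient is $D_k=\sum_i e_{ki}\nabla_\theta M_{ki}$. The set $S_t$ contains the $m$ devices with the largest $\|D_k\|$, with ties broken by index. For equal dataset weights, Algorithm 1 of [1] is
$$\theta(t+1)=\theta(t)+\eta_t\sum_{k\in S_t}D_k,\qquad \phi_k(t+1)=\phi_k(t)+\gamma_t\sum_i e_{ki}\nabla_{\phi_k}M_{ki}\quad\text{for all }k.\tag{1}$$
Averaging factors are absorbed into the stepsizes. Matrix norms are Frobenius norms.

### B. Data Models

A *linear backbone* is $h_\theta(x)=\theta^\top x$ with $\theta\in\mathbb R^{d\times r}$. Device $k$ then uses the classifier $\theta\phi_k$. Writing $X_{ki}=y_{ki}x_{ki}$ and $G_k=\sum_ie_{ki}X_{ki}$, we have $D_k=G_k\phi_k^\top$.

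**Assumption 1 (General data).** The backbone is linear, $r\ge 1$, $d\ge2$ and $n=1$. Each $X_k$ has a density on the unit sphere. The densities are otherwise arbitrary and may differ between devices.

**Assumption 2 (Shared Gaussian feature).** The backbone is linear with $r=1$, and $x\sim N(0,I_d)$. On device $k$,
$$\Pr(y\mid x)=\sigma(y\,w_k\,u\cdot x),\qquad \|u\|=1,\quad w_k\neq0.$$
Either $n=1$ and $d\ge3$, or $n$ is arbitrary and $d\ge d_0(K,m,n,w)$, with $d_0$ supplied by Lemma 1.

Under Assumption 2, let $\mathcal E(t)$ be the classification error at round $t$ minus the Bayes error, averaged over the devices.

## IV. Problem Formulation and Solution

### A. Problem Formulation

Let $q(s)=s\,\sigma(-s)$ and $q_k=\sum_iq(M_{ki})$. For a linear backbone, (1) gives
$$\begin{aligned}\|\theta(t+1)\|^2&=\|\theta(t)\|^2+2\eta_t\sum_{k\in S_t}q_k+\eta_t^2\Big\|\sum_{k\in S_t}D_k\Big\|^2,\\ \|\phi_k(t+1)\|^2&=\|\phi_k(t)\|^2+2\gamma_tq_k+\gamma_t^2\|\theta^\top G_k\|^2.\end{aligned}\tag{2}$$
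A *rest point* is a state at which all mean updates vanish. At a rest point the heads require $\mathbb Eq_k=0$ for every $k$, and the backbone requires $\mathbb E\sum_{k\in S}q_k=0$.

Under random scheduling the first condition implies the second. Top-α scheduling favors negative margins, where $q<0$, so the two conditions conflict. The problem is to determine what the iterates do as a result.

### B. Convergence Analysis

*General obstruction.* Let $\Gamma_T=\sum_{t<T}\gamma_t$. Under Assumption 1, suppose that the classifiers converge to nonzero limits while the schedule keeps reacting to the samples. Theorem 1 shows that some head then grows at least like $\sqrt{\Gamma_T}$, and that necessarily $\eta_T\Gamma_T\to0$. The last condition fails for $\eta_t,\gamma_t\propto t^{-a}$ whenever $0\le a\le1/2$, however small the prefactors are. Proposition 1 treats rest points of deep backbones.

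*Error law.* Under Assumption 2, start at the optimum and use constant stepsizes with a fixed ratio. Let them tend to zero with $\eta\gamma T\to\tau>0$. Theorem 2 gives
$$c\min\{\tau,1\}\le\liminf\mathbb E\,\mathcal E(T)\le\limsup\mathbb E\,\mathcal E(T)\le C\min\{\tau,1\}.\tag{3}$$
This holds for arbitrary $w_k$ when $\tau$ is at most a constant $\tau_0$. It holds for every $\tau$ when the $|w_k|$ are equal. The latter case includes identical devices, for which the selection bias $\beta_{\rm sel}$ of [1] is zero.

*Key factors.* The backbone moves the classifiers with an effective stepsize of order $\eta\phi_k^2$. It keeps the least confident device underconfident, so the smallest squared head gains order $\gamma$ per round. The effective stepsize after $t$ rounds is therefore of order $\eta\gamma t$. Reducing the nominal stepsizes only postpones the error.

### C. Solution Algorithm

Under Assumption 2, one line can be added after aggregation:
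$$\theta(t+1)\leftarrow\theta(t+1)/\|\theta(t+1)\|.\tag{4}$$
The heads are not rescaled, so they alone now determine the logit scale. This costs $O(d)$ operations and no communication. Proposition 2 shows that with (4) the error in (3) tends to zero for every $\tau$.

### D. Scope

All results concern binary labels, fresh samples and the iterates themselves rather than their averages. Theorem 1 and Proposition 1 use one sample per round. We do not prove (3) for $\tau>\tau_0$ with unequal $|w_k|$. The constants are not explicit, and we make no claim about the size of the effect in the 210-round experiments of [1].

## V. Conclusion

With local heads, gradient-norm scheduling can create a persistent transfer of norm from the backbone to the heads. In the Gaussian model, this transfer degrades an optimal classifier on the time scale $1/(\eta\gamma)$, and fixing the scale of the backbone prevents it. Error laws for deep backbones and multi-class heads remain open.

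## Appendix: Convergence Analysis of Top-α Personalized FL

### General Obstructions

We use one fact about the scheduler.

**(S)** If one device's gradient changes but its own membership in $S$ does not, then $S$ does not change. This holds because the order of the other devices is unchanged.

Write $\mathbb E_t$ and $\Pr_t$ for conditioning on the past. Let $S_t'$ be the set that would be scheduled from an independent copy of the samples of round $t$. Call the schedule *blind* if
$$\frac{\sum_{t<T}\eta_t\Pr_t(S_t\ne S_t')}{\sum_{t<T}\eta_t}\to0.$$
Let $\mathcal C$ be the event that, for every $k$, both $\theta(t)\phi_k(t)$ and $\theta(t+1)\phi_k(t)$ converge to the same nonzero vector. These are the classifiers of device $k$ before and after a broadcast.

**Theorem 1 (Blind schedule or divergent heads).** Let Assumption 1 hold. Let the stepsizes be deterministic, positive and bounded, with $\sum\eta_t=\sum\gamma_t=\infty$. Almost surely on $\mathcal C$:

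1. either the schedule is blind, or $\liminf_T\|\phi_k(T)\|^2/\Gamma_T>0$ for some $k$;
2. if $\limsup_T\eta_T\Gamma_T>0$, the schedule is blind.

*Proof.* On $\mathcal C$ the margins are bounded, and $\mathbb E_tq_k$ has a limit $\bar q_k$. Bounded stepsizes satisfy $\sum_t\eta_t^2/(\sum_{s\le t}\eta_s)^2<\infty$, and likewise for $\gamma_t$. By the martingale strong law, we may replace $q_k$ and $\mathbf 1_{k\in S_t}q_k$ by their conditional means in stepsize-weighted averages.

Let $D=\sum_{k\in S_t}D_k$. On $\mathcal C$,
$$\eta_t\|D\|^2=\sum_{k\in S_t}e_k\,X_k\cdot\big(\theta(t+1)-\theta(t)\big)\phi_k(t)\to0.\tag{5}$$

*Case A: all $\bar q_k\le0$.* Let $\pi_k(s)$ be the conditional probability that $k$ is scheduled when its margin is $s$. Its gradient norm is then $\|\phi_k\|\sigma(-s)$, so $\pi_k$ is nonincreasing. Since $q(s)$ has the sign of $s$,
$$\mathbb E_t\sum_{k\in S_t}q_k=\sum_k\pi_k(0)\,\mathbb E_tq_k-\Delta_t,\qquad \Delta_t:=\sum_k\mathbb E_t\big[|q_k|\,|\pi_k(M_k)-\pi_k(0)|\big].$$
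Sum the first line of (2), and use (5) and $\|\theta(T)\|^2\ge0$. It follows that the $\eta_t$-weighted average of $\Delta_t$ tends to zero.

Now resample the devices one at a time. By (S) and monotonicity, for every $\delta>0$,
$$\Pr_t(S_t\ne S'_t)\le\sum_k\mathbb E_t|\pi_k(M_k)-\pi_k(M_k')|\le\frac{2\Delta_t}{\delta}+2\sum_k\Pr_t(|q_k|\le\delta).$$
The limiting classifiers are nonzero and the $X_k$ have densities. Hence $\limsup_t\Pr_t(|q_k|\le\delta)\to0$ as $\delta\to0$, and the schedule is blind.

*Case B: some $\bar q_k>0$.* The second line of (2) gives $\|\phi_k(T)\|^2\ge(2\bar q_k-o(1))\Gamma_T$. This proves claim 1.

For claim 2 we exclude Case B. On $\mathcal C$, all possible residuals in all rounds exceed some rational $e_0>0$. Fix $e_0$ and consider a round in which this bound holds. The top-ranked device $j$ satisfies $\|\phi_j\|\ge e_0\max_l\|\phi_l\|$.

Fix a device $j$ with $\phi_j\ne0$ and a set $J\ni j$. Given the other samples, the inequality $\|\sum_{l\in J}D_l\|\le\delta\|\phi_j\|$ confines $e_jX_j$ to a ball of radius $\delta$. It therefore confines $X_j$ to a set of diameter at most $4\delta/e_0$. The probability of this tends to zero with $\delta$, uniformly in the state.

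A union bound over $(j,J)$ gives a $\delta>0$ such that $\|D\|\ge\delta e_0\max_l\|\phi_l\|$ with conditional probability at least $1/2$. Apply the conditional Borel–Cantelli lemma along a deterministic sequence of rounds on which $\eta_t\Gamma_t$ is bounded away from zero. In Case B this gives $\limsup\eta_t\|D\|^2>0$, contradicting (5). ∎

**Proposition 1 (Deep backbones).** Let $h_\theta$ be any differentiable backbone and let $n=1$. Suppose that each device has finitely many inputs, each of which can carry either label. Consider a rest point at which the vectors $\nabla_\theta(\phi_k\cdot h_\theta(x))$, indexed by the device–input pairs $(k,x)$, are linearly independent. Then either some pair $(k,x)$ is never scheduled, or $S$ does not depend on the labels.

*Proof.* Suppose that every pair is scheduled with positive probability. Fix a pair whose logit has absolute value $s>0$, and let $p$ be the probability that the label agrees with the logit. Let $\pi_+\le\pi_-$ be the scheduling probabilities under agreement and disagreement.

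By linear independence, the backbone equation gives
$$p\,\pi_+\sigma(-s)=(1-p)\,\pi_-\sigma(s).$$
Since $\pi_->0$, also $\pi_+>0$. Therefore
$$\mathbb E[q_k\mid x]=s(1-p)\sigma(s)\,(\pi_-/\pi_+-1)\ge0.$$
The head equation gives $\mathbb Eq_k=0$, so $\pi_+=\pi_-$ for every such pair. At a zero logit both labels give the same gradient norm. By monotonicity, flipping a label never changes that device's membership. Now apply (S). ∎

### Mean Field of the Gaussian Model

From now on Assumption 2 holds, the stepsizes are constant, and $\gamma=g\eta$ with $g>0$ fixed and $\eta\le1$. Positive constants $c,C$ depend only on the model and on $g$.

Flipping the labels and the head of a device changes nothing, so we take all $w_k>0$. Then $X_{ki}$ has density $2\sigma(w_ku\cdot X)$ with respect to $N(0,I_d)$.

Put $\psi_k=\phi_k/w_k$. Given a reference scale $\psi>0$, define
$$z=\psi\theta=au+b\quad(b\perp u),\qquad p_k=\psi_k/\psi,\qquad\lambda=\eta\psi^2.$$
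Let $\vartheta$ be the angle between $z$ and $u$. The excess error of device $k$ is the expectation of $\tanh(w_k|u\cdot x|/2)$ over the region where its decision differs from the Bayes decision. When the heads are positive, this region is a double wedge of angle $\vartheta$. Hence
$$c\vartheta^2\le\mathcal E\le C\vartheta^2.\tag{6}$$

The margins are $w_kp_k\,z\cdot X_{ki}$, and the backbone update is
$$z^+=z+\lambda\xi,\qquad\xi=\sum_{k\in S}w_kp_kG_k.$$
For $p$ in a compact subset of $(0,\infty)^K$, $\|\xi\|$ is uniformly sub-Gaussian. The mean $V(z,p)=\mathbb E\xi$ is bounded there. It is continuous because ties have probability zero.

Let $\kappa(s)=\mathbb E[Z\sigma(sZ)]$ with $Z\sim N(0,1)$. This function is odd, smooth, bounded and strictly increasing. The identity $y\sigma(-ys)=(y+1)/2-\sigma(s)$ shows that the mean increment of $\psi_k$ is $(\gamma/\psi)H_k$, where
$$H_k=\frac n{w_k}\Big[a\,\kappa(w_k)-\|z\|\,\kappa(\|z\|w_kp_k)\Big].\tag{7}$$
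For $z=au$ with $a>0$, we have $H_k=af_k(ap_k)$, where $f_k(s)=n[\kappa(w_k)-\kappa(sw_k)]/w_k$. The function $f_k$ is strictly decreasing and vanishes at $1$.

Set $L=4+\max_kf_k(0)/\min_kf_k(1/2)$. Then
$$(L-1)f_j(s)>f_k(s')\quad\text{whenever }0<s\le1\text{ and }s'\ge2s.\tag{8}$$
Indeed, either $s'>1$ and the right side is negative, or $s\le1/2$ and the definition of $L$ applies.

Let $\Pi$ be a plane containing $u$ and $z$. By symmetry, $V\in\Pi$. For $z\ne0$, let $\nu\in\Pi$ be a unit vector with $\nu\perp z$ and $\nu\cdot u=\sin\vartheta$.

**Lemma 1 (Backbone drift).** There is $R\ge2$ such that the following hold for $p\in[1/2,2L]^K$.

- (a) $z\cdot V\le-c\|z\|$ if $\|z\|\ge R$.
- (b) $|\nu\cdot V|\le C\sin\vartheta$ for $z\ne0$, and $\nu\cdot V\ge c\sin\vartheta$ if $0<\|z\|\le2R$.
- (c) $u\cdot V\ge c$ if $a\le0$ and $\|z\|\le2R$.
- (d) $u\cdot V\le-c$ if $b=0$, $1\le a\le2R$ and all $p_k\ge1$.
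- (e) For every $z$, the component of $\xi$ orthogonal to $\Pi$ has norm at least $c$ with probability at least $c$.

*Proof.* The constants in this proof do not depend on $d$.

*Part (a).* We have $z\cdot\xi=\sum_{k\in S}q_k$, with $q\le1$ everywhere and $q(s)\le s/2$ for $s\le0$. With probability at least $c$, every device has a sample with $z\cdot X\le-\|z\|$. Hence $z\cdot V\le C-c\|z\|$, which determines $R$.

*A proxy ranking.* Condition on the $\Pi$-components of all samples. These determine the residual vectors $e_k=(e_{ki})_i$. Then
$$\|G_k\|^2=\|e_k\|^2(\chi_k^2+\iota_k),\qquad0\le\iota_k\le\tilde\iota_k:=\sum_i\|X_{ki}^\Pi\|^2.$$
Here the $\iota_k$ are fixed, and the $\chi^2_k$ are independent chi-square variables with $d-2$ degrees of freedom.

Let $\tilde S$ be the set selected when each $\iota_k$ is replaced by $\tilde\iota_k$, and let $\tilde V$ be the corresponding mean update. For $n=1$ we have $\tilde S=S$.

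In general, replacing one $\iota_k$ changes the selection only if $\chi_k^2$ lies in an interval of length at most $\tilde\iota_k$ determined by the other variables. For $d\ge4$ its density is at most $Cd^{-1/2}$. Thus $\Pr(S\ne\tilde S)\le Cd^{-1/2}$, under both the true law and the standard Gaussian law. By Cauchy–Schwarz,
$$\|V-\tilde V\|\le Cd^{-1/4}.\tag{9}$$

Next, reverse the $\nu$-coordinate of all samples at once. This preserves $S$, $\tilde S$ and the residuals, and it negates each $\nu\cdot G_k$. It changes the joint density relative to the Gaussian law by at most $C\sin\vartheta\sum_{k,i}|\nu\cdot X_{ki}|$. Averaging over this reflection gives
$$|\nu\cdot V|\le C\sin\vartheta,\qquad|\nu\cdot(V-\tilde V)|\le Cd^{-1/4}\sin\vartheta.\tag{10}$$
By (9) and (10), for $d_0$ large it suffices to prove the remaining bounds in (b)–(d) for $\tilde V$. We do this by reflecting one sample at a time within $\Pi$, keeping the $\chi_k$ fixed. Such reflections preserve $\tilde\iota_k$.

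*Part (b).* Reversing $\nu\cdot X_{ki}$ preserves $\tilde S$ and $e_{ki}$. The version with $\nu\cdot X_{ki}>0$ is at least as likely, so each sample contributes nonnegatively to $\nu\cdot\tilde V$. On a fixed box in $\Pi$ with $\nu\cdot X\in[1,2]$, the difference between the two densities is at least $c\sin\vartheta$, and $e_{ki}\ge c$. With probability at least $c$, the first samples of all devices lie in this box. Some device is always selected, so $\nu\cdot\tilde V\ge c\sin\vartheta$.

*Part (c).* Pair the values $u\cdot X_{ki}=\pm s$, where $s>0$. Write $e_\pm$ for the residuals and $\mathbf 1_\pm$ for the indicators of $k\in\tilde S$. The pair contributes a positive multiple of
$$s\big[\sigma(w_ks)\,e_+\mathbf 1_+-\sigma(-w_ks)\,e_-\mathbf 1_-\big].\tag{11}$$
If $a\le0$, then $e_+\ge e_-$ and $\mathbf 1_+\ge\mathbf 1_-$. So (11) is at least $s\,e_+\mathbf 1_+\tanh(w_ks/2)$. The box argument of part (b) now gives (c).

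*Part (d).* Here $e_\pm=\sigma(\mp ap_kw_ks)$ with $ap_k\ge1$. Thus $\sigma(w_ks)e_+\le\sigma(-w_ks)e_-$ and $\mathbf 1_+\le\mathbf 1_-$. So (11) is at most
$$-s\,\sigma(-w_ks)\,e_-(\mathbf 1_--\mathbf 1_+)\le0.$$
For a uniform gap, consider the following event:

- the $u$-coordinates of the other devices' samples lie in $[A,A+1]$;
- $s$ and the $u$-coordinates of the other samples of device $k$ lie in $[A',A'+1]$;
- the remaining coordinates in $\Pi$ lie in $[-1,1]$, and every $\chi_j^2$ lies in $[d/4,2d]$.

Residuals at positive margins decay exponentially in $A$ or $A'$, whereas $\tilde\iota_j$ grows quadratically. Take $A$ large and then $A'$ much larger. On this event, device $k$ ranks last with $+s$ and first with $-s$. Since $1\le m<K$, we get $\mathbf 1_--\mathbf 1_+=1$. The event has probability at least $c$.

*Part (e).* With probability at least $c$, every device has a nonpositive margin and $\chi_k\ge1$. Given the $\Pi$-components and the $\chi_k$, the set $S$ is fixed. The components of the $G_k$ orthogonal to $\Pi$ are then independent and symmetric, with norms at least $1/2$. A sum of independent symmetric vectors is at least as long as a given summand with probability at least $1/2$. ∎

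By continuity, we can fix $s_0\in(0,1/2)$ and $\epsilon_0\in(0,1/10)$ such that:

- (c) holds for all $a\le s_0$ with $\|z\|\le 2R$;
- (d) holds for $b=0$, $s_1\le a\le2R$ and all $p_k\ge1-\epsilon_0$, where $s_1:=1-4\epsilon_0$.

Let $I=\{su:s_0\le s\le s_1\}$. The backbone is attracted to this segment, on which the smallest head is underconfident.

### One-Step Descent

**Lemma 2 (Lyapunov functions).** There is a function $U\asymp\operatorname{dist}(z,I)^2$ with Lipschitz gradient such that, for $p\in[1-\epsilon_0,2L]^K$,
$$\nabla U\cdot V\le-c\min\{U,\sqrt U\}.\tag{12}$$
Put $\ell=1+\lambda$, $\mu=\lambda/\ell$ and $Y=\sqrt{1+U/\ell^2}$. For a small constant $\omega>0$ and every $\lambda>0$, the function $W=e^{\omega Y}-e^\omega$ satisfies
$$\mathbb E_tW^+\le(1-c\mu)W+C\mu^2.\tag{13}$$

*Proof.* Let $B\ge0$ be smooth and compactly supported, with $B=\tan^2\vartheta$ on $\mathcal A=\{a\ge s_0/2,\ \|z\|\le2R\}$. Define
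$$U=(a-s_1)_+^2+A_1B+A_2(s_0-a)_+^2+A_3(\|z\|-R)_+^2.$$
The last term has nonpositive drift everywhere, by Lemma 1(a). The third has drift at most $-cA_2(s_0-a)_+$ when $\|z\|\le2R$.

On $\mathcal A$, Lemma 1(b) gives $\nabla B\cdot V\le-c\|b\|^2$. The first term has drift at most $-c(a-s_1)_+$ when $\|b\|$ is small, and bounded drift otherwise. A large $A_1$ therefore gives (12) on $\mathcal A$.

A large $A_2$ then gives (12) on the rest of the ball $\|z\|\le2R$. Outside that ball, the first three terms have drift $O(\|z\|)$, and a large $A_3$ dominates them.

Since $U\ge0$ has Lipschitz gradient, $\sqrt U$ is Lipschitz. Hence $|Y^+-Y|\le C\mu\|\xi\|$. Also $Y^+-Y\le(U^+-U)/(2\ell^2Y)$. Using (12) and $e^x\le1+x+x^2e^{|x|}/2$, we obtain
$$\mathbb E_te^{\omega(Y^+-Y)}\le1-c\omega\mu\min\{U/\ell^2,1\}+C\omega\mu^2/Y+C\omega^2\mu^2.$$
For small $\omega$ and $Y$ above a large constant, the right side is at most $1-c\mu$. For the remaining values of $Y$, we have $W\asymp\min\{U/\ell^2,1\}$. Both cases give (13). ∎

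### Growth of the Heads

Call a state *admissible* if $\|\theta\|\le1$ and $0<\max_k\psi_k\le L\min_k\psi_k$. An *epoch* starts at an admissible state and uses the initial value $\psi=\min_k\psi_k$ as its fixed reference scale. It lasts $N\in[N_0,3N_0]$ rounds, where $N_0=\epsilon\psi^2/(\gamma\ell)$.

**Lemma 3 (One epoch).** There are constants $\epsilon,\lambda_0\in(0,1)$ with the following property. For every $\Lambda$ there is $C_\Lambda$ such that, if $\lambda\le\Lambda$ and $\psi\ge C_\Lambda$, then (i) and (ii) hold on an event $\mathcal G$ of probability at least $1-C_\Lambda\psi^{-2}$.

- (i) At the end, $\|\theta\|\le1$, and each $\psi_k$ has moved by at most $\epsilon_0\psi$.
- (ii) If $\lambda\le\lambda_0$, the final state is admissible, and $\min_k\psi_k^2$ has increased by between $c\gamma N$ and $C\gamma N$.

Moreover:

- (iii) At the end, $\mathbb E[\|z\|^2\mathbf 1_{\mathcal G}]\le C\ell^2$ and
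$$c\min\{\lambda,1\}-C_\Lambda\psi^{-2}\le\mathbb E\,\mathcal E\le C\lambda+C_\Lambda\psi^{-2}.$$
- (iv) If all $w_k$ are equal, the final value of $\mathbb E[(\psi_j-\psi_k)^2\mathbf 1_{\mathcal G}]$ exceeds the initial $(\psi_j-\psi_k)^2$ by at most $C_\Lambda\gamma$.

The constants $c,C$ do not depend on $\Lambda$.

*Proof.* Modify the process by discarding any head update that would take $\psi_k$ farther than $\epsilon_0\psi$ from its initial value. Lemma 2 applies to this process in every round. We will show that nothing is discarded on $\mathcal G$.

*Moments.* Since $\|z_0\|\le\psi$, we have $W_0\le e^{C\psi}$. By (13),
$$\mathbb EW_t\le C\mu+e^{-\psi}\qquad\text{for }t\ge t_0:=C\psi/\mu.\tag{14}$$
As $W\ge cU/\ell^2$, this gives $\mathbb E\|z_t\|^2\le C\ell^2$ for $t\ge t_0$. For $t\le t_0$, the triangle inequality gives $\mathbb E\|z_t\|^2\le C\ell^2\psi^2$.

Since $\mu N\ge\epsilon\psi^4/(g\ell^2)$, we have $t_0/N\le C_\Lambda\psi^{-3}$. Therefore
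$$\sum_{t<N}\mathbb E(1+\|z_t\|^2)\le C_\Lambda N,\qquad\Pr(\|z_N\|>\psi)\le C_\Lambda\psi^{-2}.\tag{15}$$
Each martingale below has increments of conditional variance at most $C(1+\|z_t\|^2)$. By (15) and Chebyshev's inequality, its final value is at most any fixed multiple of $N$, except with probability $C_\Lambda/N\le C_\Lambda\psi^{-2}$. Let $\mathcal G$ exclude these finitely many events and the event $\|z_N\|>\psi$.

*Part (i).* Sum the inequality
$$U^+\le U-c\lambda\min\{U,\sqrt U\}+\lambda\nabla U\cdot(\xi-V)+C\lambda^2\|\xi\|^2.$$
We have $U_0/(\lambda N)\le C_\Lambda\psi^{-2}$. So on $\mathcal G$, the time average of $\min\{U,\sqrt U\}$ is at most $C(\lambda+\lambda_0)$. Consequently,
$$\frac1N\sum_{t<N}\operatorname{dist}(z_t,I)\le C\big(\sqrt{\lambda+\lambda_0}+\lambda+\lambda_0\big),\tag{16}$$
where $C$ is independent of $\epsilon$ and $\lambda_0$.

A proposed increment of $\psi_k$ has size at most $C(\gamma/\psi)\sum_i|z\cdot X_{ki}|$. On $\mathcal G$ these sizes sum to at most $C(\gamma/\psi)\ell N\le C\epsilon\psi$. Choose $\epsilon$ so that this is at most $\epsilon_0\psi$. Then nothing is discarded, and (i) follows.

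*Part (ii).* Call $j$ *low* if initially $p_j\le1+2\epsilon_0$. Then $p_j\le1+3\epsilon_0$ throughout the epoch. Since $s_1(1+3\epsilon_0)<1$, we have $H_j\ge c$ on $I$. By (7), $H_j$ is locally Lipschitz in $z$ with linear growth, so
$$H_j\ge c-C\operatorname{dist}(z,I).$$
For small $\lambda_0$, (16) shows that on $\mathcal G$ every low head gains at least $c\gamma N/\psi$. The other heads end above $(1+\epsilon_0)\psi$. Together with (i) and $\gamma N\asymp\psi^2$, this proves the growth bounds.

It remains to keep $L\psi_j-\psi_k\ge0$ for all pairs $(j,k)$. If this quantity starts at or above $(L+1)\epsilon_0\psi$, part (i) suffices. Otherwise $j$ is low and $p_k\ge2p_j$ throughout. Then (8) gives $LH_j-H_k\ge c$ on $I$. The preceding argument shows that $L\psi_j-\psi_k$ increases over the epoch.

*Part (iii).* Passing from the modified process to the true one changes $\mathbb E\mathcal E$ by at most $C_\Lambda\psi^{-2}$. The upper bounds follow from (6), (14) and $\vartheta\le C\operatorname{dist}(z,I)$.

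The lower bound is trivial when $\lambda\le\psi^{-2}$. Suppose that $\psi^{-2}<\lambda\le\lambda_0$. Then $\mathbb EW_t\le C\lambda$ for $t\ge N/2$. Since $V$ is bounded, Lemma 1(b) gives $|b\cdot V|\le C\|b\|\sin\vartheta$. For $\delta<s_0/2$, it follows that
$$|b\cdot V|\le C\|b\|^2/\delta+C\delta\,\mathbf 1\{\|z\|<\delta\},\qquad\Pr(\|z_t\|<\delta)\le C\lambda.$$
With Lemma 1(e), this gives
$$\mathbb E\|b_{t+1}\|^2\ge(1-C\lambda/\delta)\,\mathbb E\|b_t\|^2+(c-C\delta)\lambda^2.$$
Fix $\delta$ small, and then take $\lambda_0$ small. Since $\lambda N$ is large, $\mathbb E\|b_N\|^2\ge c\lambda$.

The function $W$ grows exponentially in $\|z\|$, and $\mathbb EW_N\le C\lambda$. So for a large constant $R'$, the event $\|z_N\|>R'$ contributes at most $c\lambda/2$ to $\mathbb E\|b_N\|^2$. Hence $\mathbb E\sin^2\vartheta_N\ge c\lambda/(2R'^2)$, and (6) applies.

Finally, let $\lambda>\lambda_0$. With probability at least $1/2$, $\|z_{N-1}\|\le C\ell$. By Lemma 1(e), with conditional probability at least $c$ the last step gives $\|b_N\|\ge c\lambda$ and $\|z_N\|\le C\ell$. On this event $\sin\vartheta_N\ge c$.

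*Part (iv).* With equal $w_k$, expression (7) is the same nonincreasing function of $p_k$ for every device. So the mean increment of $\psi_j-\psi_k$, multiplied by $\psi_j-\psi_k$, is nonpositive. Expand the square and stop just after the first update that would be discarded. By (15), the expected increase is at most $C(\gamma/\psi)^2C_\Lambda N\le C_\Lambda\gamma$. ∎

### Main Results

We use the ODE method in the following form; see [17]. Suppose that the mean update is $\eta$ times a continuous field, up to $O(\eta^2)$, and that the noise is $\eta$ times a sub-Gaussian vector. Suppose that all ODE solutions from a compact set stay in a compact part of the domain up to time $S$. Then iterates started in that set stay within any fixed distance of one such solution for $S/\eta$ rounds, except with probability smaller than every power of $\eta$. This follows from martingale concentration and the Arzelà–Ascoli theorem. It does not require uniqueness of solutions.

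**Theorem 2 (Error law).** Let Assumption 2 hold, and start (1) at the optimum $\theta=u$, $\phi_k=w_k$. Let $\eta\to0$ with $\gamma=g\eta$, $\gamma T\to\infty$ and $\eta\gamma T\to\tau\in[0,\infty)$. There are constants $c,C,\tau_0>0$, independent of $\tau$, such that:

1. If $\tau\le\tau_0$, then (3) holds. With probability tending to one, $c\gamma T\le\phi_k(T)^2\le C\gamma T$ for every $k$. Also $\|\theta(T)\|=O_P((\gamma T)^{-1/2})$.
2. If all $|w_k|$ are equal, then (3) holds for every $\tau$.

*Proof.* *Leaving the optimum.* Fix a large number $\Psi$. In the time variable $\eta t$, consider any solution of the mean ODE from the optimum. Put $\psi=\min_k\psi_k$ and $\rho=\|\theta\|$. We claim that the solution remains in the set
$$\theta=\rho u,\qquad s_0\le\rho\psi\le1,\qquad\max_k\psi_k\le(L-1)\psi.$$
The angle stays zero by Lemma 1(b), and then $\dot\psi_k=g\rho f_k(\rho\psi_k)$. The field points strictly inward at each remaining boundary:

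- at $\rho\psi=s_0$, both $\rho$ and $\psi$ increase;
- at $\rho\psi=1$, the minimal heads are stationary and $\dot\rho<0$ by Lemma 1(d);
- at the ratio constraint, (8) applies.

This proves the claim. In particular, $\psi$ is nondecreasing and $\rho\le1$.

Suppose that $\psi\le2\Psi$. If $\rho\psi\le s_1$, then $\dot\psi$ is bounded below by a positive constant depending on $\Psi$, and $\dot\rho$ is bounded. Otherwise $\dot\rho\le-c$. So for a large $A=A(\Psi)$, the quantity $A\psi-\rho$ increases at a rate bounded away from zero.

Hence $\psi\ge2\Psi$ by a time $S(\Psi)$ that is the same for all solutions. By the ODE method, with probability tending to one, the state at round $\lceil S/\eta\rceil=o(T)$ is admissible and satisfies $\Psi\le\psi\le C(\Psi)$.

*Epochs.* From that round on, run epochs of $\lceil N_0\rceil$ rounds. Once at most $3N_0$ rounds remain, use them all as the last epoch. By Lemma 3(i), $N_0$ grows by a factor below $3/2$ per epoch, so the last epoch has a valid length.

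While $\lambda\le\lambda_0$, Lemma 3(ii) makes $\psi$ grow geometrically from one epoch to the next. The failure probabilities of this initial run of epochs sum to $O(\Psi^{-2})$.

*Claim 1.* On the success event, $\psi^2\le C(\Psi)^2+C\gamma T$. For small $\tau_0$, the condition $\lambda\le\lambda_0$ therefore persists through round $T$.

Summing the increments in Lemma 3(ii) gives $\psi^2\asymp\gamma T$ at both ends of the last epoch. So $\lambda\asymp\eta\gamma T$ in that epoch, with constants independent of $\Psi$. Apply Lemma 3(iii), let $\eta\to0$, and then let $\Psi\to\infty$. This gives all the assertions of claim 1.

*Claim 2.* Only the lower bound for $\tau>\tau_0$ remains. At most $O(\log(1/\eta))$ epochs occur before $\lambda$ first exceeds $\lambda_0$.

Afterwards, as long as the epochs succeed, $\lambda$ stays above $\lambda_0/2$. Indeed, it increases whenever $\lambda\le\lambda_0$, and one epoch multiplies it by at least $(1-\epsilon_0)^2$. Each of these later epochs lasts at least $c/(\eta\gamma)$ rounds. There are therefore at most $C\tau$ of them, and $\lambda$ stays below some $\Lambda(\tau)$.

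We must check that these epochs start at admissible states. By Lemma 3(iv), the expectation of $(\psi_j-\psi_k)^2$ on the event of success so far stays bounded as $\eta\to0$. In the later epochs $\psi^2\ge c/\eta$. So the ratio of any two $\psi_k$ at the end of such an epoch is at most $2<L$, except with probability $O(\eta)$.

Thus the last epoch has $\lambda\ge c\min\{\lambda_0,\tau_0\}$ with probability at least $1-O_\tau(\Psi^{-2})-o(1)$. Lemma 3(iii) gives a lower bound whose constant does not depend on $\tau$. Let $\eta\to0$ and then $\Psi\to\infty$. ∎

**Proposition 2 (Controls and repair).** In the setting of Theorem 2, for any $w_k\ne0$ and any finite $\tau$, each of the following changes gives $\mathbb E\,\mathcal E(T)\to0$:

- (a) the heads are frozen;
- (b) the normalization (4) is applied;
- (c) $S_t$ is drawn uniformly at random, independently of the samples.

In cases (b) and (c), also $\theta(T)\phi_k(T)\to w_ku$ in probability.

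*Proof.* (a) Apply (13) with $\psi=1$, $p_k=1$ and $\lambda=\eta$. Since $\eta T\to\infty$, we get $\mathbb EW_T\to0$. Now use (6).

(b) Near the optimum, Lemma 1(b) and (7) show that the mean ODE satisfies
$$\dot\vartheta\le-c\sin\vartheta,\qquad\dot\phi_k=gn\big[\kappa(w_k)\cos\vartheta-\kappa(\phi_k)\big].$$
The optimum is therefore asymptotically stable, uniformly over solutions. Given any neighborhood of it, there are a smaller ball and a time $S$ such that solutions from the ball stay in the neighborhood and lie in the concentric ball of half the radius at time $S$. Apply the ODE method to the $O(1/\eta)$ consecutive windows of $S/\eta$ rounds and take a union bound.

(c) The mean ODE is now a gradient flow of the total loss, with a constant rate for each block. Near the curve of minimizers $\{(\rho u,w/\rho):\rho>0\}$ it has no other critical points. To see this, note that the gradient orthogonal to $\theta$ vanishes there only if $\theta\parallel u$, and (7) then determines the heads.

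The flow conserves $J=g\|\theta\|^2-(m/K)\sum_k\phi_k^2$, which parametrizes this curve. Stop the iterates when $|J|$ first exceeds a large number $J_0$. The window argument of (b), with the excess loss as Lyapunov function, keeps them within any fixed distance of the curve until then, with probability tending to one.

By (2), the first-order increment of $J$ is
$$2\gamma\sum_k\big(\mathbf 1_{k\in S_t}-m/K\big)q_k.$$
This has mean zero and, near the curve, variance $O(\eta^2)$. The remaining increment has mean absolute value $O(\eta^2(1+|J|))$. Over $T=O(\eta^{-2})$ rounds, Gronwall's inequality bounds the expectation of the stopped $|J|$ independently of $J_0$. The stopping probability is therefore $O(1/J_0)+o(1)$. Let $J_0\to\infty$. ∎
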